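# The Price of Stability in Frequency-limited $\mathcal H_2$-Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Summary.** A reduced model that has to be accurate only within a frequency band can profit from unstable poles, even if the original system is stable. In this paper, we determine how many states are needed to do without them. Consider a stable strictly proper system, scaled so that the upper band edge is one and its $\mathcal H_2$-norm and peak Frobenius gain are at most one. Let $m$ be the smaller of its numbers of inputs and outputs. If some model of order $r$, stable or not, has frequency-limited $\mathcal H_2$-error $\varepsilon$, then for $0<\delta\le1/2$ a stable model of order $r+O(m\ln^2(1/\delta))$ has error at most $\varepsilon+\delta$, and its error outside the band is controlled as well. For a fixed band and $\varepsilon\le1/2$, error $2\varepsilon$ is also reached by a stable model of order $O(mr\ln(1/\varepsilon))$. As the tolerance tends to zero, the first bound is sharp up to a constant in the worst case, and so is the second for fixed $m$. The construction converts the frequency-limited problem into a standard $\mathcal H_2$ problem for one prefiltered system. It also gives a stable balanced truncation which, at the cost of additional states, satisfies a twice-the-tail bound in the Gawronski–Juang singular values of a slightly wider band, up to a prescribed remainder. The additional states are shown to be unavoidable.

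**Keywords:** $\mathcal H_2$-norm, limited frequency interval, stability preservation, error bound, minimal order

## 1 Introduction

Model order reduction (MOR) replaces a high-order system by a reduced-order model (ROM). Often the ROM has to be accurate only within a band of frequencies. It must nevertheless be stable if it is to be simulated, and these two requirements are difficult to combine.

Balanced truncation (BT) [20] preserves stability, and its error is at most twice the sum of the discarded Hankel singular values [9, 12]. The frequency-limited BT (FLBT) of Gawronski and Juang [11] is often far more accurate within the band, and it can be applied to large systems [6]. However, it loses both guarantees. A long series of modifications restores stability and an error bound by changing the Gramians; see [5, 15, 17]. Their bounds involve the modified singular values, and much of the accuracy of FLBT can be lost [6, 28]. Du and Benner [8] obtain in-band bounds from other, frequency-dependent Gramians.

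The same tension appears in $\mathcal H_2$-MOR. Local optima of the frequency-limited problem are characterized in [23], and counterparts of the iterative rational Krylov algorithm (IRKA) [16] are studied in [24, 30]. These iterations can return unstable ROMs. The pseudo-optimal method [26] and the cumulative scheme CURE [22] enforce stability by construction. Zulfiqar, Sreeram, and Du extended them to frequency bands as FLPORK [29] and FLCURE [28]. In FLCURE, the order grows and the error decays monotonically until a tolerance is met, but the final order is not compared with the smallest possible one. Stability can also be imposed during data fitting [7], or afterwards by approximation over the whole frequency axis [18].

This leaves a basic question open. When a stability-preserving method is less accurate than FLBT, is the method at fault, or does stability itself cost states? Over the whole axis it costs nothing in the $\mathcal H_2$-norm, because deleting the unstable part of a ROM reduces the error. Within a band this argument fails. To our knowledge, neither upper nor lower bounds on the cost have been given.

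In this paper, we determine the worst-case cost. Let $r(H,\varepsilon)$ be the least order of a ROM of $H$ with frequency-limited $\mathcal H_2$-error at most $\varepsilon$, and let $r_{\rm st}(H,\varepsilon)$ be the least order of a stable one. For a fixed band and all sufficiently small $\varepsilon$, we prove that

$$\sup_H\big(r_{\rm st}(H,2\varepsilon)-r(H,\varepsilon)\big)\asymp m\ln^2\frac1\varepsilon,$$

where $H$ ranges over the normalized stable systems of arbitrary order, and $m$ is the smaller of the numbers of inputs and outputs. For fixed $m$, the worst-case ratio of the two orders is comparable to $\ln(1/\varepsilon)$. The additive bound comes from a construction that removes both the band and the stability question: one prefilters the system, reduces it by a standard method, and adds a fixed block of states. With BT as the standard method, this gives an a priori bound in the unmodified Gawronski–Juang singular values of a slightly wider band. We also prove that, for $r\ge2$, no stability-preserving method of order $r$ can have an error bounded by a constant times the tail of these singular values.

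Several ingredients are classical. Antistable weights in Hankel-norm approximation go back to [19]; see also [27]. Links between $\mathcal H_2$ approximation and Hankel operators are developed in [2, 4]. Our filters use Newman's product [21], and our error formula is a two-channel relative of the all-pass factorization behind CURE. The examples use a Carleman quenching function, familiar from band-limited Hardy approximation [3], and growth estimates in the manner of Gonchar [13]. The main new steps are the comparison with an arbitrary unstable ROM in Theorem 1 and the matching lower bound in Theorem 4.

## 2 Preliminaries

Consider a real system of order $n$,

$$H(s)=C(sI-A)^{-1}B,$$

with $m$ inputs, $p$ outputs, and a Hurwitz matrix $A$. After transposition, we may assume that $m\le p$. After rescaling the frequency, the band is

$$\Omega=[-1,-\omega_1]\cup[\omega_1,1],\qquad 0\le\omega_1<1 .$$

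We write $\Omega^c=\mathbb R\setminus\Omega$ and

$$\Omega_\gamma^-=\{\omega:\operatorname{dist}(\omega,\Omega^c)\ge\gamma\},\qquad \Omega_\gamma^+=\{\omega:\operatorname{dist}(\omega,\Omega)\le\gamma\}.$$

Functions on the imaginary axis are also regarded as functions of $\omega$. For $\Lambda\subset\mathbb R$, let

$$\|F\|_{2,\Lambda}^2=\frac1{2\pi}\int_\Lambda\|F(j\omega)\|_F^2\,d\omega .$$

The frequency-limited Gramians [11] are

$$P_\Lambda=\frac1{2\pi}\int_\Lambda(j\omega I-A)^{-1}BB^T(j\omega I-A)^{-*}d\omega,$$

$$Q_\Lambda=\frac1{2\pi}\int_\Lambda(j\omega I-A)^{-*}C^TC(j\omega I-A)^{-1}d\omega .$$

The Gawronski–Juang singular values are $\sigma_i^\Lambda(H)=\lambda_i(P_\Lambda Q_\Lambda)^{1/2}$, in decreasing order. We omit $\Lambda$ when $\Lambda=\mathbb R$. Further notation is collected in Table 1.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Spectral (or Euclidean) norm, Frobenius norm |
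| $\lVert F\rVert_\infty$ | Essential supremum of $\lVert F(j\omega)\rVert$ |
| $f^\sim(s)$ | $f(-s)$, for a real scalar rational function $f$ |
| $K$ | Positive absolute constant, which may change between formulas |
| $K_\Omega$ | Such a constant that depends only on $\omega_1$ |

### 2.1 Minimal Orders

A *model* is a real proper rational matrix, and its *order* is its McMillan degree. It is *stable* if all its poles lie in the open left half-plane. Let $r(H,\varepsilon)$ be the least order of a model $R$ with $\|H-R\|_{2,\Omega}\le\varepsilon$. Let $r_{\rm st}(H,\varepsilon)$ be the least order of a stable such model. A model with finite error has no pole on $j\Omega$.

We call $H$ *normalized* if $\|H\|_2\le1$ and $\|H(j\omega)\|_F\le1$ for all $\omega$. This can always be arranged by scaling, and it fixes the unit in which tolerances are measured.

### 2.2 Literature Review

We recall the results that are used later.

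#### 2.2.1 Hardy spaces [10, 14, 25]

Let $\mathcal H_q^+$ and $\mathcal H_q^-$ be the Hardy spaces of the right and left half-planes. Let $[\,\cdot\,]_\pm$ be the orthogonal projections of $\mathcal L_2$ onto $\mathcal H_2^\pm$. Almost everywhere,

$$[x]_+(j\omega)=\frac12x(j\omega)+\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{x(j\nu)}{j\omega-j\nu}\,d\nu. \tag{1}$$

By the theorems of M. Riesz and Marcinkiewicz–Zygmund, $[\,\cdot\,]_+$ is bounded on $\mathcal L_4$ by an absolute constant $\kappa\ge1$. This also holds for matrix functions with the Frobenius norm.

A matrix function is called *real* if $F(-j\omega)=\overline{F(j\omega)}$. Every bounded, uniformly positive definite matrix function can be written as $V^*V$ with $V,V^{-1}\in\mathcal H_\infty^-$. The factor with $V(-1)>0$ is unique, so it is real if the given function is real.

#### 2.2.2 BT and Hankel-norm approximation [1, 9, 12]

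The Hankel operator of $F\in\mathcal L_\infty$ is $\Gamma_Fu=[Fu]_+$ for $u\in\mathcal H_2^-$. If $F$ is a stable strictly proper model, the singular values of $\Gamma_F$ are the $\sigma_i(F)$. For every $r\ge0$, BT gives a stable strictly proper model $G$ of order at most $r$ with

$$\|F-G\|_\infty\le2\sum_{i>r}\sigma_i(F). \tag{2}$$

There are also a stable model $F_r$ of order at most $r$ and a function $Y\in\mathcal H_\infty^-$ with

$$\|F-F_r-Y\|_\infty\le\sigma_{r+1}(F). \tag{3}$$

#### 2.2.3 CURE and FLCURE [22, 26, 28, 29]

With pseudo-optimal steps, CURE generates stable ROMs $G^{(i)}$ of a stable strictly proper system $F$. The error $\|F-G^{(i)}\|_2^2=\|F\|_2^2-\|G^{(i)}\|_2^2$ does not increase with $i$.

In FLPORK and FLCURE, the interpolation data prescribe a stable controllable pair $(A_r,B_r)$. The matrix $C_r$ then minimizes $\|H-C_r(sI-A_r)^{-1}B_r\|_{2,\Omega}$.

## 3 Properties of the Prefiltered System

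The first lemma describes a finite-rank structure that a model has on the band, wherever its poles lie.

**Lemma 1.** *Let $R=C_r(sI-A_r)^{-1}B_r+D_r$, where $A_r$ is $r\times r$ and has no eigenvalue on $j\Lambda$ for a closed set $\Lambda\subset\mathbb R$. If $x\in\mathcal L_2$ vanishes outside $\Lambda$, then almost everywhere on $\Lambda$,*

$$[Rx]_+-R[x]_+=C_r(j\omega I-A_r)^{-1}\,\frac1{2\pi}\int_\Lambda(j\nu I-A_r)^{-1}B_rx(j\nu)\,d\nu. \tag{4}$$

*Proof.* Use (1) and the resolvent identity

$$\frac{R(j\nu)-R(j\omega)}{j\omega-j\nu}=C_r(j\omega I-A_r)^{-1}(j\nu I-A_r)^{-1}B_r.\qquad\square$$

Denote the operator (4) on $\mathcal L_2(\Lambda)$ by $T_R^\Lambda$. Its factored form has three consequences:

- The rank of $T_R^\Lambda$ is at most $r$, and the singular values of $T_H^\Lambda$ are the $\sigma_i^\Lambda(H)$.
- The operator $T_H^{\mathbb R}$ equals $\Gamma_H$ on $\mathcal H_2^-$ and vanishes on $\mathcal H_2^+$.
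- If $R$ is a stable model and $U\in\mathcal H_2^-$ is a real matrix function, then $[RU]_+$ is a stable strictly proper model of order at most $r$.

Next, we construct the filters.

**Lemma 2.** *Let $I_1,\dots,I_q\subset[-2,2]$ be compact intervals. Let $I_i'$ be the open $\gamma_i$-neighborhood of $I_i$, where $\gamma_i>0$, and let $0<\eta\le1/2$. There is a stable strictly proper scalar model $f$ with $\|f\|_\infty\le1$ such that*

$$1-|f(j\omega)|^4\le\eta^2\ \text{ on }\bigcup_i\pm I_i,\qquad (1+\omega^2)|f(j\omega)|^2\le\eta^2\ \text{ outside }\bigcup_i\pm I_i',$$

*and $\deg f\le K\ln(q/\eta)\sum_i\ln(2+|I_i|/\gamma_i)$.*

*Proof.* Fix $i$. Let $c$ be the midpoint of $I_i$, let $\rho=(|I_i|+\gamma_i)/2$, and set

$$x=\frac{\rho^2-(\omega-c)^2}{\rho^2+(\omega-c)^2}\in[-1,1],\qquad x_0=\frac{\gamma_i}{5\rho}.$$

Then $x\ge x_0$ on $I_i$, and $x\le-x_0$ outside $I_i'$. Define

$$Z_i(\omega)=\prod_{l=0}^{\lceil\log_2(1/x_0)\rceil}\left(\frac{2^{-l}+x}{2^{-l}-x}\right)^{2\mu},\qquad \mu=\lceil\log_9(10q/\eta^2)\rceil .$$

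For $x\in[x_0,1]$, every fraction has modulus at least $1$, and one has modulus at least $3$. Replacing $x$ by $-x$ inverts the product. Hence $Z_i\ge10q/\eta^2$ on $I_i$, and $Z_i\le\eta^2/(10q)$ outside $I_i'$.

Let $Z(\omega)=\sum_i\big(Z_i(\omega)+Z_i(-\omega)\big)$ and $\varphi=Z/(Z+1+\omega^2)$. The function $\varphi$ is even and rational, takes values in $[0,1]$, and vanishes at infinity. Let $f$ be its stable spectral factor, so that $|f|^2=\varphi$. On the intervals $\pm I_i$, we have $1-\varphi^2\le2(1+\omega^2)/Z\le\eta^2$. Outside the intervals $\pm I_i'$, we have $(1+\omega^2)\varphi\le Z\le\eta^2$. Counting factors gives the degree bound. $\square$

For an empty family of intervals we take $f=0$.

Now let $f$ be any stable strictly proper scalar model with $\|f\|_\infty\le1$. Write $a=f^2=n_a/d$, where $d$ is a Hurwitz polynomial of degree $k=2\deg f$. Factoring $|d|^2-|n_a|^2$ on the axis gives a stable model $b=n_b/d$ with

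$$aa^\sim+bb^\sim=1 .$$

Thus $a$ and $b$ are power-complementary filters. Define

$$H_a=[a^\sim H]_+=C(sI-A)^{-1}a(-A)B,\qquad H_b=[b^\sim H]_+=C(sI-A)^{-1}b(-A)B,$$

and $S_0=H-aH_a-bH_b$. We call $H_a$ the *prefiltered system*.

**Proposition 1.** *If $G$ is a stable strictly proper model of order at most $r$, then $S=S_0+aG$ is stable and strictly proper. Its order is at most $r+mk$, and*

$$H-S=a(H_a-G)+bH_b. \tag{5}$$

*Proof.* By definition, $S_0$ is stable and strictly proper, and (5) holds. Since $H=aa^\sim H+bb^\sim H$, we also have

$$dS_0=n_a[a^\sim H]_-+n_b[b^\sim H]_- .$$

The right side has no poles in the closed left half-plane. Hence $dS_0$ is a polynomial matrix of degree less than $k$. Now

$$S=\begin{bmatrix}I&G\end{bmatrix}\cdot\frac1d\begin{bmatrix}dS_0\\ n_aI_m\end{bmatrix}.$$

The first factor has order at most $r$. The second has $m$ columns, each of order at most $k$. $\square$

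The next theorem is the central step. It shows that any ROM that is accurate for $H$ within the band gives a stable ROM of no larger order that is accurate for $H_a$ on the whole axis.

**Theorem 1.** *Let $\|H\|_2\le1$, let $\gamma,\tau\in(0,1]$, and let $\eta\le\tau^2\sqrt\gamma$. Suppose that*

$$(1+\omega^2)|f(j\omega)|^2\le\eta^2\qquad\text{for }\omega\notin\Omega_\gamma^-. \tag{6}$$

*Let $R$ be any model of order $r$ with $\|H-R\|_{2,\Omega}\le\varepsilon\le1$. Then there is a stable strictly proper model $G$ of order at most $r$ with*

$$\|H_a-G\|_2\le\varepsilon+11\tau .$$

*Proof.* We first build a weight from the error of $R$. Let $\chi$ be the indicator function of $\Omega$, and let $\chi^c=1-\chi$. Define

$$E=\chi(H-R),\qquad \Phi=\frac1{2\pi}\int_\Omega R^*R\,d\omega+\frac1mI,$$

$$\Delta=E^*E+\tau^2\Big(H^*H+\frac{\Phi}{1+\omega^2}\Big).$$

Note that $\operatorname{tr}\Phi\le(1+\varepsilon)^2+1\le5$. The function $(1+\omega^2)\Delta$ is real, bounded, and uniformly positive definite. Write it as $V^*V$, as in Section 2.2.1, and set $U=V/(1-s)$ and $W=U^{-1}$. Then $U\in\mathcal H_2^-$ is real, $U^*U=\Delta$, and

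$$\|U\|_2^2\le\varepsilon^2+\tau^2\big(1+\tfrac52\big)\le(\varepsilon+2\tau)^2. \tag{7}$$

Since $W^*\Delta W=I$, we have pointwise

$$\|EW\|\le1,\qquad\|HW\|\le\frac1\tau,\qquad\|\Phi^{1/2}W\|\le\frac{\sqrt{1+\omega^2}}{\tau}. \tag{8}$$

Because $f$ is strictly proper, $f^\sim W\in\mathcal H_\infty^-$ and $a^\sim W\in\mathcal H_2^-\cap\mathcal H_\infty^-$. Let $F=Ha^\sim W$. By Lemma 1, $F_+=[F]_+$ is a stable strictly proper model. The difference $F-F_+$ is bounded and lies in $\mathcal H_2^-$, so it lies in $\mathcal H_\infty^-$. Thus $\Gamma_F=\Gamma_{F_+}$.

We now estimate $\sigma_{r+1}(F_+)$. Take $u\in\mathcal H_2^-$ with $\|u\|_2=1$, and put

$$v=f^\sim Wu\in\mathcal H_2^-,\qquad y=[Hv]_+ .$$

Then $\Gamma_Fu=[f^\sim y]_+$, and $\|y\|_2\le1/\tau$ by (8). By (6),

$$\|\Gamma_Fu\|_2\le\|y\|_{2,\Omega_\gamma^-}+\eta/\tau. \tag{9}$$

Take a minimal realization of $R$, and restrict $u$ to the subspace on which $T_R^\Omega(\chi v)=0$. This subspace has codimension at most $r$. Since $[v]_+=0$, Lemma 1 gives

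$$[R\chi v]_+=R[\chi v]_+=-R[\chi^cv]_+\quad\text{on }\Omega .$$

From $Hv=Ev+\chi^cHv+R\chi v$, we obtain

$$y=[Ev]_++[\chi^cHv]_+-R[\chi^cv]_+\quad\text{on }\Omega. \tag{10}$$

By (6) and (8), the first two terms have norms at most $1$ and $\eta/\tau$. For $\omega\in\Omega_\gamma^-$, formula (1) and the Cauchy–Schwarz inequality give

$$\big\|R(j\omega)[\chi^cv]_+(j\omega)\big\|^2\le\frac1{\pi\gamma}\cdot\frac1{2\pi}\int_{\Omega^c}\|R(j\omega)v(j\nu)\|^2d\nu .$$

Integrating in $\omega$, and using (6) and (8) again, yields

$$\big\|R[\chi^cv]_+\big\|^2_{2,\Omega_\gamma^-}\le\frac1{\pi\gamma}\|\Phi^{1/2}v\|_{2,\Omega^c}^2\le\frac{\eta^2}{\pi\gamma\tau^2}.$$

Inserting these bounds into (9) and applying the min–max principle shows that

$$\sigma_{r+1}(F_+)\le1+\frac{2\eta}\tau+\frac{\eta}{\tau\sqrt\gamma}\le1+3\tau .$$

By (3), there are a stable model $F_r$ of order at most $r$ and a function $Y\in\mathcal H_\infty^-$ with $\|F-F_r-Y\|_\infty\le1+3\tau$. Multiplying by $U$ from the right and using (7) gives

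$$\|a^\sim H-F_rU-YU\|_2\le(1+3\tau)(\varepsilon+2\tau)\le\varepsilon+11\tau .$$

Finally, apply $[\,\cdot\,]_+$. The term $YU\in\mathcal H_2^-$ disappears. By Lemma 1, $G=[F_rU]_+$ is a stable strictly proper model of order at most $r$. $\square$

**Remark 1.** The proof uses the values of $R$ only on $\Omega$. Hence $R$ may be arbitrarily large outside the band, and it may have poles on the imaginary axis there. The system $H_a$ depends on $H$ and $f$ alone.

## 4 Stable Frequency-limited MOR

We now combine the results of the last section to obtain the upper bounds.

**Theorem 2.** *Let $H$ be normalized. Then the following statements hold.*

1. *Let $R$ be any model of order $r$, let $\varepsilon=\|H-R\|_{2,\Omega}$, and let $0<\delta\le1/2$. There is a stable strictly proper model $S$ of order at most $r+Km\ln^2(1/\delta)$ with*
$$\|H-S\|_{2,\Omega}\le\varepsilon+\delta,\qquad \|H-S\|_2\le\big(\varepsilon^2+\|H\|_{2,\Omega^c}^2\big)^{1/2}+\delta .$$

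2. *For $0<\varepsilon\le1/2$,*
$$r_{\rm st}(H,2\varepsilon)\le K_\Omega\,m\,r(H,\varepsilon)\ln(1/\varepsilon).$$

*Proof.* Given $\delta$, both parts use the parameters

$$\gamma=\frac1{24}\Big(\frac{\delta}{4\kappa}\Big)^4,\qquad\tau=\frac\delta{22},\qquad\eta=\tau^2\sqrt\gamma. \tag{11}$$

Both $\ln(1/\gamma)$ and $\ln(1/\eta)$ are at most $K\ln(1/\delta)$.

The normalization gives $\|H\|_{\mathcal L_4}\le1$ for the measure $d\omega/2\pi$. Hence $X=H$ and $X=H_b$ both satisfy $\|X\|_2\le1$ and $\|X\|_{\mathcal L_4}\le\kappa$. Suppose that a scalar function $c$ has $|c|\le1$ on $\Omega$, and $|c|\le\eta$ outside a subset of $\Omega$ of measure at most $24\gamma$. Hölder's inequality then gives

$$\|cX\|_{2,\Omega}\le\eta+\kappa(24\gamma)^{1/4}\le\delta/2. \tag{12}$$

**1.** If $\varepsilon>1$, take $S=0$. Otherwise, apply Lemma 2 to $I_1=[\omega_1+2\gamma,1-2\gamma]$ with $\gamma_1=\gamma$, taking $f=0$ if this interval is empty. Then (6) holds and $k\le K\ln^2(1/\delta)$. Since $|b|^2=1-|f|^4$, estimate (12) applies to $c=b$.

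Theorem 1 gives $G$ with $\|H_a-G\|_2\le\varepsilon+\delta/2$. Let $S=S_0+aG$. Proposition 1 gives the bound on the order, and (5) and (12) give

$$\|H-S\|_{2,\Omega}\le\|H_a-G\|_2+\delta/2\le\varepsilon+\delta. \tag{13}$$

Since $|a|^2+|b|^2=1$, formula (5) also gives $\|H-S\|_2^2\le\|H_a-G\|_2^2+\|H_b\|_2^2$. By (12),

$$\|H_b\|_2\le\|b^\sim H\|_2\le\|H\|_{2,\Omega^c}+\delta/2 .$$

The second error bound follows.

**2.** Let $L=\ln(1/\varepsilon)$, and let $R$ have order $r=r(H,\varepsilon)$ and error at most $\varepsilon$. If $r=0$, then $R$ is stable. If $r\ge L$, part 1 with $\delta=\varepsilon$ suffices. So let $1\le r<L$, and use (11) with $\delta=\varepsilon/2$. We will keep $R$ away from its poles and use Theorem 1 only near them.

Write the eigenvalues of a minimal realization of $R$ as $jz_1,\dots,jz_r$. Let $d_i>0$ be the distance from $z_i$ to the nearest boundary point of $\Omega$ in $\mathbb R$. Choose a real number $\zeta_i$ as follows:

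- If that boundary point is $\pm1$, let $\zeta_i=\pm(1+d_i)$.
- If it is $\pm\omega_1$ and $d_i\le\omega_1$, let $\zeta_i=\pm(\omega_1-d_i)$.
- Otherwise, let $\zeta_i=1+d_i$.

Then $\operatorname{dist}(\zeta_i,\Omega)=d_i$ and $|\zeta_i-z_i|\le Md_i$. Here $M=2$ if $\omega_1=0$, and $M=2+2/\omega_1$ otherwise. Define

$$\varrho_i(\omega)=\frac{(\omega-z_i)(\omega-\bar z_i)}{(1+M)^2(\omega-\zeta_i)^2},\qquad I_i=\{\omega\in\Omega:|\omega-z_i|\le d_i/2\}.$$

The triangle inequality shows that $0\le\varrho_i\le1$ on $\Omega$, and that $\varrho_i\ge c_0=(1+M)^{-2}(1+2M)^{-2}$ on $\Omega\setminus I_i$. With $\mu=\lceil c_0^{-1}\ln(2r/\eta)\rceil\le K_\Omega L$, put

$$\Pi(j\omega)=\prod_{i=1}^r\big(1-(1-\varrho_i(\omega))^\mu\big)\big(1-(1-\varrho_i(-\omega))^\mu\big).$$

This defines a scalar model of order at most $4r\mu$, whose only possible poles are the $\pm j\zeta_i$. It vanishes, with at least the required multiplicity, at every pole of $R$ off the imaginary axis. Hence all poles of $\Pi R$ lie on $j\Omega^c$. Moreover, $0\le\Pi\le1$ on $\Omega$, and $1-\Pi\le\eta$ on $\Omega\setminus\bigcup_i\pm I_i$.

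The real interval $\{\omega:|\omega-z_i|<d_i\}$ contains no boundary point of $\Omega$. Therefore a nonempty $I_i$ is an interval of length at most $d_i$, at distance at least $d_i/2$ from $\Omega^c$.

Apply Lemma 2 to the nonempty $I_i$ with $d_i\ge4\gamma$, taking $\gamma_i=d_i/4$. Then (6) holds and $k\le KrL$. The omitted intervals lie within $6\gamma$ of the boundary of $\Omega$, so (12) applies to $c=(1-\Pi)b$. Take $G$ from Theorem 1, and define

$$S=\Pi R+(1-\Pi)(S_0+aG).$$

Its order is at most $2r+mk+4mr\mu\le K_\Omega mrL$. By (5),

$$H-S=\Pi(H-R)+(1-\Pi)a(H_a-G)+(1-\Pi)bH_b .$$

On $\Omega$, the first two terms form a convex combination of $H-R$ and $a(H_a-G)$. Consequently,

$$\|H-S\|_{2,\Omega}\le\big(\varepsilon^2+(\tfrac54\varepsilon)^2\big)^{1/2}+\tfrac14\varepsilon<1.9\,\varepsilon .$$

All poles of $S$ lie in the closed left half-plane, and none lies on $j\Omega$. For small $\theta>0$, the model $S(s+\theta)$ is therefore stable and has error at most $2\varepsilon$. $\square$

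**Remark 2.** By part 1, the whole-axis error of $S$ is at most $\delta$ larger than that of the function equal to $R$ within the band and to zero outside it. Stability is thus not obtained at the expense of a large out-of-band $\mathcal H_2$-norm. No such claim is made in part 2.

**Remark 3.** Reoptimizing the output matrix of a minimal realization of $S$ cannot increase the in-band error. Hence the order and the in-band error of part 1 are attained by a frequency-limited pseudo-optimal ROM in the sense of [28, 29], for suitable interpolation data.

### 4.1 Connection with FLBT

Applying standard BT to $H_a$ gives an a priori bound in terms of the Gawronski–Juang singular values. Here $H$ need not be normalized.

**Theorem 3.** *Let $0<\gamma\le1$, $0<\eta\le1/2$, and $r\ge0$. Put $\Lambda=\Omega_\gamma^+$ and $\Sigma_H=\sum_i\sigma_i(H)$. There is a stable model $S$ of order at most $r+Km\ln(1/\eta)\ln(2/\gamma)$ with $\|H-S\|_\infty\le3\Sigma_H$ and*

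$$\max_{\omega\in\Omega}\|H(j\omega)-S(j\omega)\|\le2\sum_{i>r}\sigma_i^\Lambda(H)+6\eta\Sigma_H. \tag{14}$$

*Proof.* Apply Lemma 2 to $I_1=[\omega_1,1]$ with $\gamma_1=\gamma$. Then $|b|\le\eta$ on $\Omega$, and $|f|\le\eta$ outside $\Lambda$. Let $\chi$ be the indicator function of $\Lambda$, and let $T=T_H^{\mathbb R}$. For $u\in\mathcal H_2^-$, we have $\Gamma_{H_a}u=[f^\sim Tf^\sim u]_+$, and

$$f^\sim Tf^\sim=f^\sim\chi T\chi f^\sim+f^\sim(1-\chi)Tf^\sim+f^\sim\chi T(1-\chi)f^\sim .$$

The singular values of $\chi T\chi$ are the $\sigma_i^\Lambda(H)$. Each of the last two terms has nuclear norm at most $\eta\Sigma_H$. The sum of the singular values beyond the $r$th equals the nuclear-norm distance to the operators of rank at most $r$. Hence

$$\sum_{i>r}\sigma_i(H_a)\le\sum_{i>r}\sigma_i^\Lambda(H)+2\eta\Sigma_H .$$

Further, $\Gamma_{H_a}u=\Gamma_H(a^\sim u)$ and $\Gamma_{H_b}u=\Gamma_H(b^\sim u)$. Thus $\sigma_i(H_a)$ and $\sigma_i(H_b)$ are at most $\sigma_i(H)$. By (2) with $r=0$, we get $\|H_b\|_\infty\le2\Sigma_H$.

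Let $G$ be given by (2) for $H_a$, and let $S=S_0+aG$. Then (5) gives (14). On the whole axis, it gives $\|H-S\|\le2(|a|+|b|)\Sigma_H\le3\Sigma_H$. The order bound follows from Lemma 2 and Proposition 1. $\square$

### 4.2 Adaptive Selection of Order

The filter in part 1 of Theorem 2 depends only on $\Omega$ and $\delta$. It can therefore be fixed before the order is chosen, which leads to Algorithm 1.

**Algorithm 1.** Prefiltered CURE

*Input:* a normalized system $H$, the band $\Omega$, and a tolerance $\delta\le1/2$.

1. Compute $a$ and $b$ as in the proof of Theorem 2, part 1.
2. Form $H_a=C(sI-A)^{-1}a(-A)B$ and $S_0$.
3. Run CURE on $H_a$, and stop when $\|H_a\|_2^2-\|G^{(i)}\|_2^2\le\delta^2/4$.
4. Return $S=S_0+aG^{(i)}$.

The first inequality in (13) holds for every stable strictly proper $G$. Hence every interim ROM is stable, its error bound does not increase with $i$, and a returned ROM satisfies $\|H-S\|_{2,\Omega}\le\delta$.

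Any other method that returns a stable strictly proper $G$ can replace CURE. Let $\varepsilon_r$ be the infimum of $\|H-R\|_{2,\Omega}$ over all models of order at most $r$, including the unstable ones. Suppose that $G$ is within a factor $\alpha$ of the best standard $\mathcal H_2$-error for $H_a$ at order $r$. Then Theorem 1 gives

$$\|H-S\|_{2,\Omega}\le\alpha\varepsilon_r+\tfrac12(\alpha+1)\delta .$$

Thus every global guarantee for standard $\mathcal H_2$-MOR carries over to the frequency-limited problem. We do not claim such a guarantee for CURE or IRKA themselves.

### 4.3 Computational Cost

The matrix $a(-A)B$ requires $k$ shifted linear solves with $m$ right-hand sides. By the proof of Proposition 1, $S_0$ is determined by the values and derivatives of $H$ at the mirror images of the zeros of $d$, which the same solves provide. No matrix logarithm is needed. The remaining cost is that of the standard method applied to $H_a$ and, in Algorithm 1, one evaluation of $\|H_a\|_2$.

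## 5 Worst-case Examples

We now construct systems for which the additional states are necessary. The idea is to place an unstable pole at each of $J$ geometrically decreasing distances from the band edge. A stable model then needs a number of poles proportional to $\ln(1/\varepsilon)$ to imitate each of them.

**Theorem 4.** *There is an $\varepsilon_0>0$, depending only on $\omega_1$, with the following property. Let $\varepsilon\le\varepsilon_0$, $L=\ln(1/\varepsilon)$, and $m\le p$, and let $J$ be an integer with $1\le J\le L/100$. Then there is a normalized $p\times m$ system $H$ with $r(H,\varepsilon)\le2mJ$ such that every stable model $S$ of order at most $mJL/2000$ satisfies*

$$\|H-S\|_{2,\Omega}>\varepsilon^{0.95}\ge4\varepsilon .$$

*Proof.* **Step 1: the system.** Let $\ell=1-\omega_1$ and $\gamma=\ell\,4^{-J}$. For $i=1,\dots,J$, put

$$u_i=4^{-i},\qquad z_i=j+\frac{\ell u_i}{1+ju_i}.$$

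Apply Lemma 2 to $[-1-\gamma,1+\gamma]$ with $\gamma_1=\gamma$ and $\eta=\varepsilon$. Let $h_0$ be a stable minimum-phase model with $|h_0|^2=\varepsilon^2+1-|f|^2$ on the axis, and let $h=h_0/(\sqrt2(s+1))$. Then $h$ has order at most $n_0=\deg f+1\le K_\Omega L^2$. It satisfies $\|h\|_\infty\le1$ and $\|h\|_2\le1$, and $|h|\le\varepsilon$ for $|\omega|\le1+\gamma$.

We have $|h_0|\ge\varepsilon$ on the whole axis, and $|h_0|\ge1$ for $\omega\ge1+2\gamma$. Also,

$$\operatorname{Re}z_i\ge\tfrac{16}{17}\ell u_i,\qquad 0<1+2\gamma-\operatorname{Im}z_i\le\tfrac94\ell u_i .$$

Since $64/153>\tan(\pi/8)$, the ray $\omega\ge1+2\gamma$ has harmonic measure at least $1/8$ at $z_i$. Poisson's formula for $\ln|h_0|$ gives $|h_0(z_i)|\ge\varepsilon^{7/8}$, and thus $|h(z_i)|\ge\varepsilon^{7/8}/3$. Define

$$\Theta(s)=\prod_{i=1}^J\frac{(s-z_i)(s-\bar z_i)}{(s+\bar z_i)(s+z_i)},\qquad\hat H=[h/\Theta]_+,\qquad\hat R=-[h/\Theta]_- .$$

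Then $\hat H$ is stable of order at most $n_0$, and $\hat R$ has order $2J$. On the axis, $|\hat H-\hat R|=|h|$. We have $\|\hat H\|_2\le1$ and $\sigma_1(\hat H)\le\|h/\Theta\|_\infty\le1$, so (2) gives $\|\hat H\|_\infty\le2n_0$. Since $|\Theta'(z_i)|\le1/(2\operatorname{Re}z_i)$, the residue $\rho_i$ of $\hat R$ at $z_i$ satisfies

$$|\rho_i|\ge\gamma\,\varepsilon^{7/8}/3. \tag{15}$$

Let $H=\hat HI_m/(2n_0\sqrt m)$ and $R=\hat RI_m/(2n_0\sqrt m)$, each padded with $p-m$ zero rows. Then $H$ is normalized, $R$ has order $2mJ$, and

$$\|H(j\omega)-R(j\omega)\|_F\le\frac{\varepsilon}{2n_0}\qquad\text{for }|\omega|\le1+\gamma. \tag{16}$$

In particular, $r(H,\varepsilon)\le2mJ$.

**Step 2: a lower bound from each unstable pole.** Let $S$ be stable of order $N$. Let $D$ be the top $m\times m$ block of $S-R$, and let $g=\det D$. Then $g$ is proper and has poles of order $m$ at each $z_i$ and $\bar z_i$. It has at most $N$ further poles, counted with multiplicity, and these lie in the left half-plane. On the axis, $|g|^{2/m}\le\|D\|_F^2/m$.

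The principal square root

$$w=\Big(\frac{s-j}{s-j\omega_1}\Big)^{1/2},\qquad\text{with inverse}\quad s(w)=j+\frac{j\ell w^2}{1-w^2},$$

maps the complement of $j[\omega_1,1]$ in the Riemann sphere conformally onto $\operatorname{Re}w>0$. It sends $z_i$ to $w_i=2^{-i}e^{-j\pi/4}$. It sends each $\bar z_i$ into $|w|>1$, and the left half-plane into $0<\arg w<\pi/2$.

Let $\lambda$ run over the images of the poles of $g$, with multiplicity. Set

$$\psi(w)=\Big|g(s(w))\prod_\lambda\frac{w-\lambda}{w+\bar\lambda}\Big|^{2/m}\frac{|w|^2}{|1+w|^6},\qquad X_i=\sum_{\lambda\ne w_i}\ln\Big|\frac{w_i+\bar\lambda}{w_i-\lambda}\Big| .$$

The function $\psi$ is bounded and continuous on the closed right half-plane, and subharmonic inside. As $w=j\xi$ runs over the axis, $s=j\omega$ covers $j[\omega_1,1]$ twice, and

$$\frac{\xi^2}{(1+\xi^2)^3}\le\frac1{4\ell}\Big|\frac{d\omega}{d\xi}\Big| .$$

Bounding $\psi$ by its Poisson integral therefore gives

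$$\psi(w_i)\le\frac1{\pi\operatorname{Re}w_i}\int\psi(j\xi)\,d\xi\le\frac{\|D\|_{2,\Omega}^2}{2\ell m\operatorname{Re}w_i}.$$

On the other hand, the leading Laurent coefficient of $g$ at $z_i$ has modulus $\big(|\rho_i|/(2n_0\sqrt m)\big)^m$, and $|s'(w)|=2\ell|w|/|1-w^2|^2$. Hence

$$\psi(w_i)^{1/2}=\frac{|\rho_i|}{2n_0\sqrt m}\cdot\frac{|1-w_i^2|^2}{4\ell\operatorname{Re}w_i\,|1+w_i|^3}\,e^{-X_i/m}.$$

Using $|1-w_i^2|\ge1$, $|1+w_i|\le3/2$, and $\ell\operatorname{Re}w_i\le1/2$, we conclude that

$$\|S-R\|_{2,\Omega}\ge\frac{|\rho_i|}{14n_0}\,e^{-X_i/m}\qquad\text{for every }i. \tag{17}$$

**Step 3: averaging over the poles.** For every $\lambda\ne w_i$, the locations found in Step 2 imply $|w_i-\lambda|\ge\frac12\max(|w_i|,|\lambda|)$. Thus

$$\ln\Big|\frac{w_i+\bar\lambda}{w_i-\lambda}\Big|=\frac12\ln\Big(1+\frac{4\operatorname{Re}w_i\operatorname{Re}\lambda}{|w_i-\lambda|^2}\Big)\le8\min\Big(\frac{2^{-i}}{|\lambda|},\frac{|\lambda|}{2^{-i}}\Big).$$

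For fixed $\lambda$, the right side sums over $i$ to at most $32$. Hence $\sum_iX_i\le32(N+2mJ)$, and some $i$ satisfies

$$\frac{X_i}m\le\frac{32N}{mJ}+64 .$$

If $N\le mJL/2000$ and $J\le L/100$, then (15) and (17) give

$$\|S-R\|_{2,\Omega}\ge\frac{e^{-64}\ell}{42n_0}\,\varepsilon^{\frac78+\frac{\ln4}{100}+\frac{32}{2000}}\ge\frac{\varepsilon^{0.91}}{K_\Omega L^2}.$$

Since $\|H-R\|_{2,\Omega}\le\varepsilon$, the claim follows when $\varepsilon_0$ is small enough. $\square$

We can now state the price of stability.

**Corollary 1.** *Let $\varepsilon$ be sufficiently small, depending only on $\omega_1$, and let $L=\ln(1/\varepsilon)$. Then*

$$\frac{mL^2}{K}\le\sup_H\big(r_{\rm st}(H,2\varepsilon)-r(H,\varepsilon)\big)\le KmL^2,$$

$$\frac LK\le\sup_H\frac{r_{\rm st}(H,2\varepsilon)}{r(H,\varepsilon)}\le K_\Omega mL .$$

*The suprema are over the normalized $p\times m$ systems with $m\le p$. The second is restricted to those with $r(H,\varepsilon)\ge1$.*

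*Proof.* The upper bounds follow from Theorem 2. The systems of Theorem 4 satisfy $r_{\rm st}(H,2\varepsilon)>mJL/2000$ and $r(H,\varepsilon)\le2mJ$. They also have $r(H,\varepsilon)\ge1$, because models of order zero are stable. Take $J=\lfloor L/100\rfloor$. $\square$

The same examples show that the additional states in Theorem 3 are needed.

**Corollary 2.** *Let $m=p=1$, and fix $\Omega$. Then the following statements hold.*

1. *For all integers $r\ge2$ and $N\ge0$, and every $M>0$, there is a stable system $H$ such that every stable model $S$ of order at most $N$ satisfies*
$$\max_{\omega\in\Omega}|H(j\omega)-S(j\omega)|>M\sum_{i>r}\sigma_i^\Omega(H).$$

2. *Let $\eta\le\varepsilon_0$, let $J$ be an integer with $1\le J\le\ln(1/\eta)/100$, and let $\gamma=(1-\omega_1)4^{-J}$ and $r=2J$. There is a system for which every stable model satisfying (14) has order greater than $J\ln(1/\eta)/2000$.*

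*Proof.* Take $H$ and $R$ from Theorem 4. Let $\Lambda$ be $\Omega$ or $\Omega_\gamma^+$, and let $E$ equal $H-R$ on $\Lambda$ and zero elsewhere. The operator $T_H^\Lambda-T_R^\Lambda$ is a compression of

$$x\mapsto[Ex]_+-E[x]_+=\big[E[x]_-\big]_+-\big[E[x]_+\big]_- ,$$

whose norm is at most $\|E\|_\infty$. Since $T_R^\Lambda$ has rank at most $2J$, estimate (16) gives $\sigma^\Lambda_{2J+1}(H)\le\varepsilon/(2n_0)$. The system $H$ has order at most $n_0$, so

$$\sum_{i>2J}\sigma_i^\Lambda(H)\le\varepsilon/2,\qquad\Sigma_H\le1/2 .$$

Moreover, the maximum of $|H-S|$ on $\Omega$ is at least $\|H-S\|_{2,\Omega}$. For part 1, take $J=1$ and let $\varepsilon\to0$. For part 2, take $\varepsilon=\eta$, so that the right side of (14) is at most $4\varepsilon$. $\square$

**Remark 4.** Part 1 applies to every stability-preserving method. No modification of FLBT that returns a stable ROM of order $r\ge2$ can have an error bound proportional to the unmodified tail. Likewise, no choice of interpolation data allows FLCURE to avoid the lower bound of Theorem 4.

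## 6 Conclusion

For normalized systems, a fixed band, and a small tolerance $\varepsilon$, matching an unconstrained ROM within a factor of two in the frequency-limited $\mathcal H_2$-error costs a stable ROM $\Theta(m\ln^2(1/\varepsilon))$ additional states in the worst case. For fixed $m$, the worst-case ratio of the two orders is $\Theta(\ln(1/\varepsilon))$. The additive upper bound is independent of the orders of the system and of the ROM. At this cost, frequency-limited MOR becomes standard MOR of a prefiltered system, and the guarantees of standard methods carry over. The results are theoretical, and the constants have not been optimized.
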